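\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\numberwithin{equation}{section}
\numberwithin{figure}{section}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Cx}{\mathbf{C}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{center}
{\Large\bf Assessing transfer functions when the inputs are hidden}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
{\bf Abstract.} The index of increase of a transfer function is usually computed by sorting the outputs of a filter according to its inputs. We ask whether it can be found when the inputs are never recorded. Let the inputs be an unknown increasing transformation of a stationary Gaussian sequence whose unknown correlations tend to zero but are not eventually zero, and let the outputs carry additive errors with an arbitrary unknown distribution. We prove that the bivariate distributions of the outputs determine every transfer function of bounded variation that takes at least three values. The function is determined on the quantile scale of the input, up to an additive constant and a reversal of that scale. It need not be invertible or continuous. The index $\I$ is thus determined up to the exchange of $\I$ and $1-\I$, and we construct an estimator that is strongly consistent whenever the correlations decay at least polynomially. Bivariate distributions no longer suffice for two-valued functions or for finitely dependent inputs. The proof combines the coarea formula with a transcendence theorem of Ax.
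\end{quote}

\section{Introduction}
\label{intro}

Consider a control system in which inputs $X_1,\dots,X_n$, taking values in a window $(a,b]$, pass through a filter with an unknown transfer function $h$. The function may have lost its monotonicity and may have structural breaks, and we wish to measure how far it is from being increasing. For a function $g$ on an interval, put
\[
V_{\pm}(g)=\sup \sum_j \big(g(z_j)-g(z_{j-1})\big)_{\pm}
\quad\text{and}\quad V(g)=V_+(g)+V_-(g),
\]
where $y_\pm=\max\{\pm y,0\}$ and the supremum is over all finite increasing sequences $(z_j)$. When $0<V(g)<\infty$, the index of increase (Davydov and Zitikis, 2017) is
\begin{equation}\label{index}
\I(g)=\frac{V_+(g)}{V(g)} .
\end{equation}

Gribkova and Zitikis (2018) take independent and identically distributed (iid) inputs with a cumulative distribution function (cdf) $F$. They arrange the outputs as $Y_{1,n},\dots,Y_{n,n}$ in the order of the inputs and study
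\begin{equation}\label{empirical}
\I_n=\frac{\sum_{t=2}^n (Y_{t,n}-Y_{t-1,n})_+}{\sum_{t=2}^n |Y_{t,n}-Y_{t-1,n}|}.
\end{equation}
For exact outputs, and under regularity conditions that permit finitely many jumps, they prove that $\I_n$ converges to $\I_F(h)=\I(h\circ F^{-1})$. They also explain why measurement errors drive $\I_n$ to $1/2$. Chen et al.\ (2018) counter the errors by averaging outputs that belong to neighbouring inputs.

The inputs enter formula \eqref{empirical} only through the sorting, and the limit is the same for all cdf's that are continuous and strictly increasing on the window. This suggests a question: \emph{must the inputs be observed at all?} For one filter with iid inputs, they must. The outputs then reveal only their common distribution, and every distribution can be produced by a non-decreasing transfer function. Inputs of control systems, however, are often time series. We shall show that Gaussian serial dependence can replace the record of the inputs, however weak the dependence is, and even when the correlations, the input distribution, and the error distribution are all unknown.

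The closest earlier work belongs to blind identification. Cambanis and Masry (1978) recover the covariance of a Gaussian process seen through a known nonlinearity. Vanbeylen et al.\ (2009) estimate an unknown invertible nonlinearity, and Wills et al.\ (2011) give a likelihood algorithm for parametric ones that need not be invertible. Dumont and Le Corff (2017) and H\"alv\"a et al.\ (2021) prove nonparametric identifiability for broad classes of hidden processes, assuming that the true function is a diffeomorphism onto its image. For one filter, that assumption forces the index to be $0$ or $1$. An et al.\ (2022) allow non-invertible functions of a diffusion with known law. They obtain identifiability from moments within a function space attached to the diffusion, and they list stationarity among the obstacles. Gassiat et al.\ (2020, 2022) show that dependence allows errors of unknown distribution to be removed, which yields the law of the error-free outputs but not the function behind them. We borrow their idea in one part of our proof. The problem also resembles that of reconstructing a scenery from a random walk (e.g., Matzinger and Lember, 2006). We know of no earlier identification theorem that covers general functions of bounded variation together with an unknown correlation function.

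Section~\ref{main} states three theorems: on identification, on estimation, and on the limits of the method. Section~\ref{illustration} works through two examples. The proofs are in Section~\ref{proofs}, and Section~\ref{conclude} sums up.

\section{Main results}
\label{main}

Let $(Z_t)$ be a stationary Gaussian sequence with the standard normal marginal cdf $\Phi$ and correlation function $r(k)=\E[Z_0Z_k]$. The inputs are $X_t=F^{-1}\circ\Phi(Z_t)$. They have cdf $F$, and they are iid when $r(k)=0$ for all $k\ge1$. The errors $\varepsilon_t$ are iid with a distribution $\nu$ and are independent of the inputs. We require no moments of $\nu$, and it may be degenerate. Only the outputs
\begin{equation}\label{model}
Y_t=h(X_t)+\varepsilon_t=g(Z_t)+\varepsilon_t, \qquad g=h\circ F^{-1}\circ\Phi,
\end{equation}
are observed (Figure~\ref{fig-1}). Composition with $\Phi$ does not change variations, and so $\I(g)=\I_F(h)$.

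\begin{figure}[h!]
\[
\underbrace{\;Z_t\longrightarrow \boxed{F^{-1}\circ\Phi}\longrightarrow X_t\longrightarrow \boxed{\;h\;}\longrightarrow \boxed{+\,\varepsilon_t}\;}_{\text{hidden}}\longrightarrow Y_t
\]
\caption{A filter of which only the noisy outputs are seen.}
\label{fig-1}
\end{figure}

By a \emph{model} we mean any triple $\theta=(r,g,\nu)$ in which $r$ is a correlation function, $g:\R\to\R$ has $V(g)<\infty$, and $\nu$ is a probability distribution on $\R$. Two changes of a model leave the law of the outputs intact. A constant can be moved between $g$ and the errors, which does not affect the index. Also, $g(z)$ can be replaced by $g(-z)$, which turns $\I(g)$ into $1-\I(g)$. The first theorem says that nothing else can be done to $g$, provided that the true model meets these conditions:
\begin{enumerate}[(C1)]
\item $r(k)\to0$ when $k\to\infty$.
\item $r(k)\ne0$ for infinitely many $k$.
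\item The function $g$ is left-continuous and takes at least three values.
\end{enumerate}
Conditions (C1) and (C2) hold for every Gaussian ARMA sequence that is not a finite moving average, and also for long-memory sequences such as fractional Gaussian noise. Left-continuity merely fixes the values of $g$ at its jumps.

\begin{theorem}\label{thm-1}
Let $(r,g,\nu)$ satisfy conditions (C1)--(C3), and let $(\tilde r,\tilde g,\tilde\nu)$ be an arbitrary model, with outputs $\tilde Y_t$. Suppose that $(Y_0,Y_k)$ and $(\tilde Y_0,\tilde Y_k)$ have the same distribution for all sufficiently large $k$. Then there are $\sigma\in\{-1,1\}$ and $c\in\R$ such that
\begin{equation}\label{ident}
\tilde g(z)=g(\sigma z)+c \quad\text{for almost all } z\in\R .
\end{equation}
If $\tilde g$ is left-continuous, then $V(\tilde g)=V(g)$ and $\I(\tilde g)\in\{\I(g),1-\I(g)\}$.
\end{theorem}

One bit of outside information settles the remaining choice. Indeed,
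\begin{equation}\label{net}
\I(g)=\frac12+\frac{g(+\infty)-g(-\infty)}{2V(g)},
\end{equation}
so it is enough to know at which end of the window the transfer function is higher.

The competing model in Theorem~\ref{thm-1} is not subject to (C1)--(C3). This matters for estimation, because a limit of fitted models need not satisfy them. For $k\ge1$ and real $s_1,s_2$, let
\[
\Psi_\theta(k,s_1,s_2)=\E_\theta\big[e^{\ii s_1Y_0+\ii s_2Y_k}\big],
\qquad
\Psi_n(k,s_1,s_2)=\frac1n\sum_{t=1}^{n-k}e^{\ii s_1Y_t+\ii s_2Y_{t+k}},
\]
where an empty sum is $0$. We compare such functions in the norm given by
\[
\|\Psi\|^2=\sum_{k=1}^\infty 2^{-k}\iint|\Psi(k,s_1,s_2)|^2\dd\Phi(s_1)\dd\Phi(s_2).
\]
A \emph{step function} will always have finitely many jumps. Let $\Theta$ be a list of the countably many models in which $r$ and $\nu$ have finite supports, $g$ is a left-continuous step function, and all the numbers describing them are rational. Let $\hat\theta_n=(\hat r_n,\hat g_n,\hat\nu_n)$ be the first model on the list at which
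\begin{equation}\label{criterion}
V(g)+(\log n)\,\|\Psi_n-\Psi_\theta\|
\end{equation}
is within $1/n$ of its infimum over $\Theta$. Minimizing a lower semicontinuous functional over the models that fit the data is an established device (e.g., Donoho, 1988). Our estimator is
\[
\hat\I_n=\max\{\I(\hat g_n),\,1-\I(\hat g_n)\},
\]
with $\hat\I_n=1/2$ if $\hat g_n$ is constant. It uses nothing but $Y_1,\dots,Y_n$.

\begin{theorem}\label{thm-2}
Let the true model satisfy conditions (C1)--(C3), and let $r(k)=O(k^{-\delta})$ for some $\delta>0$. Then, almost surely when $n\to\infty$,
\[
\hat\I_n\to\max\{\I_F(h),\,1-\I_F(h)\}, \qquad V(\hat g_n)\to V(g),
\]
and
\[
\min_{\sigma=\pm1}\ \inf_{c\in\R}\int\big|\hat g_n(z)-g(\sigma z)-c\big|\dd\Phi(z)\to0 .
\]
\end{theorem}

The third theorem shows that Theorem~\ref{thm-1} needs both the third value in (C3) and the infinitely many correlations in (C2), even if only the index is wanted. Call two models \emph{pairwise equivalent} if they give $(Y_0,Y_k)$ the same distribution for every $k\ge1$.

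\begin{theorem}\label{thm-3}
Let $\nu$ be any error distribution.
\begin{enumerate}[\rm(a)]
\item For every two-valued left-continuous step function $g$ there is $\eta>0$ with the following property. If $\sum_{k\ge1}|r(k)|\le\eta$, then $(r,g,\nu)$ is pairwise equivalent to a model with index $1$ and also to a model with index $1/2$.
\item For every finitely supported correlation function $r$ there are three-valued left-continuous step functions $g$ and $\tilde g$ such that $\I(g)>\I(\tilde g)>1/2$, while $(r,g,\nu)$ and $(r,\tilde g,\nu)$ are pairwise equivalent.
\end{enumerate}
\end{theorem}

We end this section with systems of $D$ filters that share their inputs. Now $g=(g_1,\dots,g_D)$ has left-continuous coordinates of bounded variation, and the errors are iid vectors. Assume (C1) and (C2), and let $g$ take at least three values in $\R^D$. Then statement \eqref{ident} holds for any pairwise equivalent system, with $c\in\R^D$ and \emph{one sign $\sigma$ for all filters}. To see this, let $L_\sigma$ be the linear space of those $w\in\R^D$ for which $w\cdot\tilde g(z)-w\cdot g(\sigma z)$ is constant almost everywhere. For $w$ outside three hyperplanes, $w\cdot g$ takes at least three values, and Theorem~\ref{thm-1} applied to $w\cdot Y_t$ gives $w\in L_1\cup L_{-1}$. A real vector space is not a finite union of proper subspaces, so one of the $L_\sigma$ is $\R^D$. Hence a single non-constant filter that is known to be non-decreasing determines the orientation, and thereby the indices, of all the others.

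\section{An illustration}
\label{illustration}

The first example shows where the information on monotonicity resides. The second applies the theorems to a filter with a structural break. Neither involves simulation.

\subsection{Two quantizers}

Let $z_0=\Phi^{-1}(2/3)$, so that $\pm z_0$ cut the line into three equally likely intervals. One filter takes the values $0,1,2$ on these intervals and has index $1$. Another takes the values $0,2,1$ and has index $2/3$. With iid inputs their outputs have the same law.

Now let $Z,Z'$ be jointly normal and standardized, with correlation $x$, and write $\varphi=\Phi'$. Formula \eqref{mehler} below gives
\begin{align*}
\Prob(Z>z_0,\,Z'>z_0)-\tfrac19&=\varphi(z_0)^2\,x+O(x^2),\\
\Prob(|Z|<z_0,\,|Z'|<z_0)-\tfrac19&=2z_0^2\varphi(z_0)^2\,x^2+O(x^4).
\end{align*}
Thus the level taken on the middle interval is the one whose occurrences decorrelate fastest, and it can be recognized without knowing $r$. This separates the two filters. Theorem~\ref{thm-1} has to do more, since it must also exclude competitors that visit each level many times and compensate with different correlations.

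\subsection{A filter with a regime switch}

Gribkova and Zitikis (2018) feed Lomax inputs, conditioned on a window, into
\[
h(x)=\big(0.1+x^{-2}\big)\,e^{0.1x-1/x}\,\big(1+\varrho\,\mathbf 1\{x>10\}\big),
\qquad \varrho\in\{0,\pm0.5\}.
\]
On each of their windows the function has bounded variation and satisfies (C3). On $(0,2]$ they find $\I_F(h)\approx0.6424$, whereas with Gaussian errors $\I_n$ tends to $1/2$. Keep the marginal distribution of the inputs and the errors, let the inputs be dependent as in Theorem~\ref{thm-2}, and discard their record. Then $\hat\I_n$ converges to the correct value, approximately $0.6424$.

On $(8,12]$ with $\varrho=-0.5$ the function drops at $x=10$, and they find $\I_F(h)\approx0.3459$. Here the limit of $\hat\I_n$ is approximately $0.6541$. An observer who knows that $h(12)<h(8)$ uses $1-\hat\I_n$, in accordance with equation \eqref{net}.

\section{Proofs}
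\label{proofs}

We first collect some tools. For bounded Borel functions $u,v:\R\to\Cx$, let $M_{u,v}(x)=\E[u(Z)v(Z')]$, where $Z,Z'$ are jointly normal and standardized, with correlation $x$. Mehler's formula says that
\begin{equation}\label{mehler}
M_{u,v}(x)=\sum_{j=0}^\infty u_jv_jx^j \quad\text{for } -1\le x\le1,
\end{equation}
where $u_j$ and $v_j$ are the coefficients of $u$ and $v$ in the orthonormal Hermite basis of $L^2(\mathrm d\Phi)$. The series is continuous on the closed unit disc, holomorphic inside it, and bounded by the product of the $L^2(\mathrm d\Phi)$ norms of $u$ and $v$.

If $g$ is left- or right-continuous and $g^*=g$ almost everywhere, then
\begin{equation}\label{essential}
V_\pm(g^*)\ge V_\pm(g),
\end{equation}
because each point can be approached, from the appropriate side, by points at which the two functions agree. Note also that (C1) implies $\sup_{k\ge1}|r(k)|<1$, since $|r(k)|=1$ would give $|r(jk)|=1$ for all $j$.

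Let $\mathcal M$ be the field of meromorphic functions on an open disc. We use the following case of Theorem~3 of Ax (1971).

\medskip\noindent
{\bf Ax's theorem.} {\it Let $y_1,\dots,y_m\in\mathcal M$, $m\ge1$, be holomorphic, and suppose that no non-trivial linear combination of them with rational coefficients is constant. Then the field $\Cx(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})$ has transcendence degree at least $m+1$ over $\Cx$.}

\medskip
Two classical facts follow from it. Fix a non-constant $x\in\mathcal M$, and let $\mathcal A_x$ be the field of all elements of $\mathcal M$ that are algebraic over $\Cx(x)$.
\begin{enumerate}[(F1)]
\item If the functions in Ax's theorem belong to $\mathcal A_x$, then $x,e^{y_1},\dots,e^{y_m}$ are algebraically independent over $\Cx$.
\item If $f_1,\dots,f_N\in\mathcal A_x$ are holomorphic and no two of them differ by a constant, then $e^{f_1},\dots,e^{f_N}$ are linearly independent over $\mathcal A_x$.
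\end{enumerate}
Fact (F1) holds because the field in Ax's theorem then lies in an algebraic extension of $\Cx(x,e^{y_1},\dots,e^{y_m})$. For (F2), note that the additive group generated by the $f_j$ modulo constants is finitely generated and torsion-free, and hence free. Let $y_1,\dots,y_m$ represent a basis. Up to constant factors, the $e^{f_j}$ are distinct Laurent monomials in $e^{y_1},\dots,e^{y_m}$, and the latter functions are algebraically independent over $\mathcal A_x$ by (F1).

\subsection{Proof of Theorem~\ref{thm-1}}

Parts 1--3 reduce the problem to error-free outputs of step functions. Parts 4--6 show that the competing model gains nothing from having different correlations. Part 7 recovers the function. Throughout, $k$ is large enough for the two bivariate distributions to agree, and a tilde marks objects of the competing model.

\paragraph{\it Part 1: The competing correlations.}
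Let $\kappa$ be the characteristic function of $\nu$. For small $s\ne0$, the function $\kappa(s)e^{\ii sg(z)}$ of $z$ is not almost everywhere constant. Hence, with $\chi(y)$ equal to one of $\cos sy$ and $\sin sy$, neither is $u(z)=\E[\chi(g(z)+\varepsilon_0)]$. Put $\tilde u(z)=\E[\chi(\tilde g(z)+\tilde\varepsilon_0)]$. By \eqref{mehler},
\begin{equation}\label{cov}
\mathbf{Cov}\big(\chi(Y_0),\chi(Y_k)\big)=\sum_{j\ge1}u_j^2\,r(k)^j=\sum_{j\ge1}\tilde u_j^2\,\tilde r(k)^j .
\end{equation}
The series $\sum_{j\ge1}u_j^2x^j$ has an isolated zero at $0$. By (C1) and (C2), the covariance therefore tends to $0$ and is non-zero on an infinite set $\mathcal K$ of lags. Both $r(k)$ and $\tilde r(k)$ are non-zero for $k\in\mathcal K$. Moreover, $\sum_{j\ge1}\tilde u_j^2x^j$ is not identically zero, so it is strictly increasing on $[0,1]$, and \eqref{cov} gives $\limsup_k\tilde r(k)\le0$.

Suppose that $\tilde r(k)\le-\eta<0$ for infinitely many $k$. For any $N$, choose such lags $k_1,\dots,k_N$ so far apart that $\tilde r(k_j-k_l)\le\eta^2/2$ for $j\ne l$. The average $\bar Z$ of $\tilde Z_{k_1},\dots,\tilde Z_{k_N}$ satisfies
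\[
\eta^2\le\mathbf{Cov}(\tilde Z_0,\bar Z)^2\le\mathbf{Var}(\bar Z)\le\frac1N+\frac{\eta^2}2,
\]
which is false for large $N$. Hence $\tilde r(k)\to0$.

\paragraph{\it Part 2: Removal of the errors.}
This part adapts the argument of Gassiat et al.\ (2020, 2022). Since $g$ and $\tilde g$ are bounded, the functions
\[
\lambda(s)=\E\big[e^{\ii sg(Z_0)}\big],
\qquad
\Lambda_k(s_1,s_2)=\E\big[e^{\ii s_1g(Z_0)+\ii s_2g(Z_k)}\big]
\]
and their counterparts $\tilde\lambda,\tilde\Lambda_k$ are entire. For real arguments we have $\kappa\lambda=\tilde\kappa\tilde\lambda$ and $\kappa(s_1)\kappa(s_2)\Lambda_k=\tilde\kappa(s_1)\tilde\kappa(s_2)\tilde\Lambda_k$. Characteristic functions do not vanish near the origin, so
\begin{equation}\label{product}
\tilde\lambda(s_1)\tilde\lambda(s_2)\Lambda_k(s_1,s_2)=\lambda(s_1)\lambda(s_2)\tilde\Lambda_k(s_1,s_2)
\end{equation}
for small real $s_1,s_2$, and thus on all of $\Cx^2$. In particular,
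\begin{equation}\label{modulus}
|\tilde\lambda(s)|^2\,\Lambda_k(s,-\bar s)=|\lambda(s)|^2\,\tilde\Lambda_k(s,-\bar s)\quad\text{for } s\in\Cx .
\end{equation}

Fix $s_0\in\Cx$ and let $v=e^{\ii s_0g}$. By \eqref{mehler}, $\Lambda_k(s_0,-\bar s_0)=\sum_{j\ge0}|v_j|^2r(k)^j$. This power series is not identically zero, so its value is non-zero for all large $k\in\mathcal K$. By Part 1, the same holds for $\tilde\Lambda_k(s_0,-\bar s_0)$. Using one such $k$ in \eqref{modulus}, we see that $\lambda$ and $\tilde\lambda$ vanish to the same order at $s_0$.

Thus $\lambda$ and $\tilde\lambda$ have the same zeros, with multiplicities. They are entire functions of order at most one and equal $1$ at the origin. Hadamard's factorization theorem gives $\tilde\lambda(s)=e^{\ii cs}\lambda(s)$, and differentiation at $0$ shows that $c=\E[\tilde g(Z_0)]-\E[g(Z_0)]$ is real. We replace $\tilde g$ by $\tilde g-c$ and add $c$ to the competing errors. Then $\tilde\lambda=\lambda$, and \eqref{product} yields
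\begin{equation}\label{clean}
\big(g(Z_0),g(Z_k)\big)\stackrel d=\big(\tilde g(\tilde Z_0),\tilde g(\tilde Z_k)\big).
\end{equation}

\paragraph{\it Part 3: Reduction to step functions.}
By the coarea formula (Ambrosio et al., 2000, Theorem 3.40), the integral over $y$ of the perimeter of $\{g>y\}$ is at most $V(g)$. A subset of $\R$ with finite perimeter is, up to a null set, a finite union of intervals. Hence there is a set $\mathcal Y\subset\R$ of full measure such that, for $y\in\mathcal Y$, both $\mathbf 1\{g>y\}$ and $\mathbf 1\{\tilde g>y\}$ agree almost everywhere with step functions. Let $\mathcal L$ be the real linear span of the functions $\mathbf 1_{(y,\infty)}$, $y\in\mathcal Y$.

For $\chi\in\mathcal L$, put $A_\chi=M_{\chi\circ g,\chi\circ g}$ and $\tilde A_\chi=M_{\chi\circ\tilde g,\chi\circ\tilde g}$. By \eqref{clean},
\begin{equation}\label{match}
A_\chi(0)=\tilde A_\chi(0)\quad\text{and}\quad A_\chi(r(k))=\tilde A_\chi(\tilde r(k)).
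\end{equation}
Let $\mu_\chi$ be the finitely supported signed measure whose atoms are the jumps of the step function that agrees almost everywhere with $\chi\circ g$. The derivative of $\Prob(Z>z,Z'>z')$ with respect to the correlation is the joint density at $(z,z')$ (Plackett, 1954). Consequently,
\begin{equation}\label{plackett}
A_\chi'(x)=\frac{S_\chi(x)}{2\pi\sqrt{1-x^2}},
\end{equation}
where $S_\chi$ is the finite sum
\begin{equation}\label{expsum}
S_\chi(x)=\sum_{z,z'}\mu_\chi\{z\}\,\mu_\chi\{z'\}\,
\exp\bigg\{-\frac{(z+z')^2}{4(1+x)}-\frac{(z-z')^2}{4(1-x)}\bigg\}.
\end{equation}
These formulas extend to complex $x$ with $|x|<1$, and they have counterparts with tildes.

By (C3), the support of $g(Z_0)$ contains at least three points. So there are $\ell_1<\ell_2$ in $\mathcal Y$ with
\begin{equation}\label{three}
1>\Prob\big(g(Z_0)>\ell_1\big)>\Prob\big(g(Z_0)>\ell_2\big)>0 .
\end{equation}
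Let $\chi_1=\mathbf 1_{(\ell_1,\infty)}$, and let $q$ be the smallest $j\ge1$ for which the $j$th Hermite coefficient of $\chi_1\circ g$ is non-zero. Let $\chi_2=\mathbf 1_{(\ell_2,\infty)}-\gamma\chi_1$, with $\gamma$ chosen so that the $q$th coefficient of $\chi_2\circ g$ vanishes. By \eqref{three}, $\chi_2\circ g$ is not almost everywhere constant. Thus $A'_{\chi_2}$ is not identically zero and has no term in $x^{q-1}$, whereas $A'_{\chi_1}$ has such a term. We conclude that
\begin{equation}\label{nonconst}
S_{\chi_2}/S_{\chi_1}\ \text{ is not constant.}
\end{equation}

\paragraph{\it Part 4: An analytic curve through the correlations.}
Define $\tilde q$ for $\chi_1\circ\tilde g$ as $q$ was defined for $\chi_1\circ g$. This is possible because the two functions have the same distribution under $\mathrm d\Phi$. The Taylor coefficients of $A_{\chi_1}$ and $\tilde A_{\chi_1}$ are non-negative, so near the origin
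\[
A_{\chi_1}(x)-A_{\chi_1}(0)=\beta(x)^q,
\qquad
\tilde A_{\chi_1}(x)-\tilde A_{\chi_1}(0)=\tilde\beta(x)^{\tilde q},
\]
where $\beta$ and $\tilde\beta$ are holomorphic, real on the real axis, and have simple zeros at $0$. For large $k\in\mathcal K$, put $\zeta_k=|\beta(r(k))|^{1/\tilde q}$. These numbers are positive and tend to $0$. By \eqref{match}, there are signs $\epsilon,\tilde\epsilon$ such that, for infinitely many $k\in\mathcal K$,
\[
\beta(r(k))=\epsilon\zeta_k^{\tilde q}\quad\text{and}\quad\tilde\beta(\tilde r(k))=\tilde\epsilon\zeta_k^{q}.
\]
On a small disc around $0$, define
\[
x(\zeta)=\beta^{-1}(\epsilon\zeta^{\tilde q}),\qquad
\tilde x(\zeta)=\tilde\beta^{-1}(\tilde\epsilon\zeta^{q}),\qquad
\vartheta=\arcsin x,\qquad \tilde\vartheta=\arcsin\tilde x .
\]
We choose the disc so that $|x|<1$ and $|\tilde x|<1$ on it. All four functions are holomorphic and non-constant, are real for real $\zeta$, and vanish at $0$.

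For every $\chi\in\mathcal L$, the functions $A_\chi(x(\zeta))$ and $\tilde A_\chi(\tilde x(\zeta))$ agree at infinitely many of the points $\zeta_k$. By the identity theorem,
\begin{equation}\label{curve}
A_\chi(x)=\tilde A_\chi(\tilde x)
\end{equation}
on the disc. Until the end of Part 6, a prime denotes differentiation in $\zeta$, and $\mathcal M$ refers to this disc. From \eqref{plackett} and \eqref{curve},
\begin{equation}\label{differential}
S_\chi(x)\,\vartheta'=\tilde S_\chi(\tilde x)\,\tilde\vartheta'\quad\text{for all }\chi\in\mathcal L .
\end{equation}

\paragraph{\it Part 5: The curve is algebraic.}
Let $G\subset\mathcal M$ be the additive group generated by the exponents that occur in $S_{\chi_1}(x)$ and $S_{\chi_2}(x)$. Each of its elements has the form $P/(1+x)+Q/(1-x)$ with real $P$ and $Q$, and such a function is constant only when $P=Q=0$. Hence $G$ is free, and any basis $y_1,\dots,y_m$ of it satisfies the hypothesis of Ax's theorem; here $m\ge1$ by \eqref{nonconst}. Put
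\[
K=\Cx(e^{y_1},\dots,e^{y_m}).
\]
This field contains $S_{\chi_1}(x)$ and $S_{\chi_2}(x)$. By (F1), $x$ is transcendental over $K$, and $K(x)$ has transcendence degree $m+1$ over $\Cx$. Since $y_j'/x'\in\Cx(x)$, we have $f'/x'\in K(x)$ for every $f\in K$. Define $\tilde G$, its basis $\tilde y_1,\dots,\tilde y_{\tilde m}$, and $\tilde K$ in the same way from $\tilde S_{\chi_1}(\tilde x)$ and $\tilde S_{\chi_2}(\tilde x)$.

We shall exhibit two algebraically independent functions that lie in both $K(x)$ and $\tilde K(\tilde x)$. By \eqref{differential}, the ratio
\[
R=\frac{S_{\chi_2}(x)}{S_{\chi_1}(x)}=\frac{\tilde S_{\chi_2}(\tilde x)}{\tilde S_{\chi_1}(\tilde x)}
\]
belongs to $K\cap\tilde K$. It is non-constant by \eqref{nonconst}, so $\tilde m\ge1$ as well. Next, let
\[
W=\bigg(\frac{R'}{S_{\chi_1}(x)\,\vartheta'}\bigg)^2 .
\]
Using $\vartheta'=x'/\sqrt{1-x^2}$ and \eqref{differential}, we obtain
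\[
W=(1-x^2)\bigg(\frac{R'/x'}{S_{\chi_1}(x)}\bigg)^2
=(1-\tilde x^2)\bigg(\frac{R'/\tilde x'}{\tilde S_{\chi_1}(\tilde x)}\bigg)^2 ,
\]
so that $W\in K(x)\cap\tilde K(\tilde x)$. As a rational function of the indeterminate $x$ over $K$, the function $W$ is $1-x^2$ times a non-zero square. Its order at $x=1$ is odd, and so $W\notin K$. Every element of $K(x)\setminus K$ is transcendental over $K$. Since $R\in K$ is non-constant, $R$ and $W$ are algebraically independent over $\Cx$.

It follows that $K(x)$ and $\tilde K(\tilde x)$ have transcendence degrees $m-1$ and $\tilde m-1$ over $\Cx(R,W)$. The field that they generate together therefore has transcendence degree at most
\[
2+(m-1)+(\tilde m-1)=m+\tilde m
\]
over $\Cx$. It contains the $m+\tilde m$ functions $y_j,\tilde y_l$ and their exponentials. By Ax's theorem, some non-trivial integer combination of these functions is constant. The combination must involve both families, because neither $G$ nor $\tilde G$ has a non-zero constant element. Hence
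\begin{equation}\label{algebraic}
\frac P{1+x}+\frac Q{1-x}=\frac{\tilde P}{1+\tilde x}+\frac{\tilde Q}{1-\tilde x}+C
\end{equation}
for some constants with $(P,Q)\ne(0,0)$ and $(\tilde P,\tilde Q)\ne(0,0)$.

\paragraph{\it Part 6: The curve is a diagonal.}
Equation \eqref{algebraic} shows that $\tilde x\in\mathcal A_x$. Differentiating it gives $\tilde x'/x'\in\mathcal A_x$, and thus
\[
\omega:=\frac{\tilde\vartheta'}{\vartheta'}=\frac{\sqrt{1-x^2}}{\sqrt{1-\tilde x^2}}\;\frac{\tilde x'}{x'}\in\mathcal A_x .
\]
By \eqref{differential}, $S_{\chi_1}(x)=\omega\,\tilde S_{\chi_1}(\tilde x)$, and all exponents on both sides lie in $\mathcal A_x$. Collecting the terms whose exponents differ by constants, we can write this equation as
\[
\sum_{j=1}^N\alpha_je^{f_j}=\omega\sum_{j=1}^N\tilde\alpha_je^{f_j},
\]
where the $f_j$ are as in (F2), the $\alpha_j$ and $\tilde\alpha_j$ are constants, and some $\alpha_j$ is non-zero. By (F2), $\alpha_j=\omega\tilde\alpha_j$ for all $j$. So $\omega$ is a non-zero constant and $\tilde\vartheta=\omega\vartheta$. The constant is real because $\vartheta$ and $\tilde\vartheta$ are real for real $\zeta$.

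Equation \eqref{algebraic} now says that
\[
\frac P{1+\sin w}+\frac Q{1-\sin w}=\frac{\tilde P}{1+\sin\omega w}+\frac{\tilde Q}{1-\sin\omega w}+C
\]
for all $w$ in the range of $\vartheta$. The range is open, so this is an identity of meromorphic functions on $\Cx$. The two fractions on either side have no pole in common. The smallest modulus of a pole is therefore $\pi/2$ on the left and $\pi/(2|\omega|)$ on the right. Hence $\omega=\pm1$, that is, $\tilde x=\pm x$.

If $\tilde x=x$, then \eqref{curve} gives $A_\chi=\tilde A_\chi$. If $\tilde x=-x$, then the even Taylor coefficients of $A_\chi$ and $\tilde A_\chi$ agree and the odd ones are opposite. All the coefficients are non-negative, so the odd ones vanish. In both cases,
\begin{equation}\label{same}
S_\chi=\tilde S_\chi\ \text{ on the unit disc, for all }\chi\in\mathcal L .
\end{equation}

\paragraph{\it Part 7: Recovery of the function.}
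Fix $\chi\in\mathcal L$, and write $\mu=\mu_\chi$ and $\tilde\mu=\tilde\mu_\chi$. Two exponents in \eqref{expsum} differ by a constant only if they coincide. This happens exactly when the corresponding pairs lie in one orbit
\[
\{(z,z'),\ (z',z),\ (-z,-z'),\ (-z',-z)\}
\]
of a group of four symmetries of the plane. By \eqref{same} and (F2), the measures $\mu\otimes\mu$ and $\tilde\mu\otimes\tilde\mu$ give the same mass to every orbit, and so their averages over the group are equal. In terms of the even and odd parts $\mu^{\mathrm e}$ and $\mu^{\mathrm o}$ of $\mu$, this reads
\[
\mu^{\mathrm e}\otimes\mu^{\mathrm e}+\mu^{\mathrm o}\otimes\mu^{\mathrm o}
=\tilde\mu^{\mathrm e}\otimes\tilde\mu^{\mathrm e}+\tilde\mu^{\mathrm o}\otimes\tilde\mu^{\mathrm o}.
\]
Taking even and odd parts in the first coordinate separates the summands. Hence $\tilde\mu^{\mathrm e}=\pm\mu^{\mathrm e}$ and $\tilde\mu^{\mathrm o}=\pm\mu^{\mathrm o}$, with possibly different signs. Equivalently, there are signs $\sigma$ and $\tau$ such that
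\begin{equation}\label{signs}
\chi(\tilde g(z))-\tau\,\chi(g(\sigma z))\ \text{ is almost everywhere constant.}
\end{equation}
For each of the four pairs $(\sigma,\tau)$, the functions $\chi$ with property \eqref{signs} form a linear subspace of $\mathcal L$. The four subspaces cover $\mathcal L$, so one of them equals $\mathcal L$. We fix that pair.

Suppose that $\tau=-1$, and take $\chi=\mathbf 1_{(\ell_j,\infty)}$ for $j=1,2$. The sum of two non-constant indicators can be constant only if it equals $1$. By \eqref{clean} the two indicators have the same mean, so $\Prob(g(Z_0)>\ell_j)=1/2$ for both $j$, contrary to \eqref{three}. Hence $\tau=1$, and equality of the means shows that the constant in \eqref{signs} is $0$. The sets $\{z:\tilde g(z)>y\}$ and $\{z:g(\sigma z)>y\}$ thus agree up to a null set for every $y\in\mathcal Y$. Using a countable dense subset of $\mathcal Y$, we get $\tilde g(z)=g(\sigma z)$ almost everywhere. Restoring the constant removed in Part 2 gives statement \eqref{ident}.

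If $\tilde g$ is left-continuous, then \eqref{essential} applies in both directions to $\tilde g(z)$ and $g(\sigma z)+c$. So the pair $(V_+(\tilde g),V_-(\tilde g))$ equals $(V_+(g),V_-(g))$ when $\sigma=1$, and $(V_-(g),V_+(g))$ when $\sigma=-1$. Theorem~\ref{thm-1} is proved. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-2}}

Let $\theta=(r,g,\nu)$ be the true model. We may assume that $\delta<1$, and we let $C$ denote constants that depend only on $r$ and $\delta$. We first show that
\begin{equation}\label{slln}
(\log n)\,\|\Psi_n-\Psi_\theta\|\to0\quad\text{almost surely.}
\end{equation}
Fix $k,s_1,s_2$ and put $\xi_t=e^{\ii s_1Y_t+\ii s_2Y_{t+k}}$. When $l>k$, the variables $\xi_0$ and $\xi_l$ involve different errors, so their covariance is that of two functions, bounded by $1$, of $(Z_0,Z_k)$ and $(Z_l,Z_{l+k})$. The maximal correlation between square-integrable functions of two jointly Gaussian vectors equals that between linear functions of them (Kolmogorov and Rozanov, 1960). Since $\sup_{k\ge1}|r(k)|<1$, we obtain
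\[
|\mathbf{Cov}(\xi_0,\xi_l)|\le C\max\{|r(l-k)|,|r(l)|,|r(l+k)|\}\le C(l-k)^{-\delta}.
\]
The covariances with $0\le l\le k$ are at most $1$ in modulus, and the bias of $\Psi_n(k,s_1,s_2)$ is at most $\min\{1,k/n\}$. The mean squared error is thus at most $C(k/n+n^{-\delta})$, and
\[
\E\|\Psi_n-\Psi_\theta\|^2\le Cn^{-\delta}.
\]
Take $n_j=j^p$ with an integer $p>2/\delta$. The Borel--Cantelli lemma gives \eqref{slln} along $(n_j)$. For $n_j\le n<n_{j+1}$ we have $|\Psi_n-\Psi_{n_j}|\le2(n-n_j)/n=O(1/j)$ pointwise, while $\log n=O(\log j)$. This proves \eqref{slln}.

We also need a continuity property. For any model,
\[
\Psi_\theta(k,s_1,s_2)=\kappa(s_1)\kappa(s_2)\,M_{e^{\ii s_1g},\,e^{\ii s_2g}}(r(k)).
\]
Let $\theta_N=(r_N,g_N,\nu_N)$ and $\theta^*=(r^*,g^*,\nu^*)$ be models such that $r_N\to r^*$ pointwise, $g_N\to g^*$ boundedly and almost everywhere, and $\nu_N\to\nu^*$ weakly. The properties listed after \eqref{mehler} give pointwise convergence of $\Psi_{\theta_N}$, and dominated convergence then gives
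\begin{equation}\label{continuity}
\|\Psi_{\theta_N}-\Psi_{\theta^*}\|\to0 .
\end{equation}

The true model is a limit, in this sense, of models $\theta_N\in\Theta$ with $V(g_N)\le V(g)+1/N$. To obtain $g_N$, sample $g$ on finite rational grids that become wider and finer, and round the values closely enough. Rational discrete distributions are weakly dense, which provides $\nu_N$. Finally, the sequence equal to $1$ at $k=0$ and to $(1-1/N)(1-|k|/N)_+\,r(k)$ elsewhere has finite support and a spectral density bounded away from zero. A close enough rational rounding of it is a correlation function $r_N$.

Hence the infimum of \eqref{criterion} over $\Theta$ does not exceed its value at the true model. By \eqref{slln}, almost surely,
\[
V(\hat g_n)+(\log n)\,\|\Psi_n-\Psi_{\hat\theta_n}\|\le V(g)+o(1),
\]
and therefore
\begin{equation}\label{fit}
\limsup_{n\to\infty}V(\hat g_n)\le V(g)\quad\text{and}\quad\|\Psi_{\hat\theta_n}-\Psi_\theta\|\to0 .
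\end{equation}

Fix an outcome for which \eqref{fit} holds. It suffices to show that every subsequence has a further subsequence along which the three asserted limits hold. By moving a constant from $\hat g_n$ to the errors, we may assume that $\hat g_n(0)=0$. The functions $\hat g_n$ are then uniformly bounded. For any model $\theta'$ and any $\eta>0$,
\[
\Prob_{\theta'}\big(|Y_0|\ge2/\eta\big)\le\frac1{2\eta^2}\int_{-\eta}^{\eta}\int_{-\eta}^{\eta}\big(1-\Psi_{\theta'}(1,s_1,s_2)\big)\dd s_1\dd s_2 .
\]
With $\theta'=\hat\theta_n$, the right-hand side converges to its value at $\theta$, which is small when $\eta$ is small. So the fitted output distributions are tight, and hence so are the $\hat\nu_n$.

By diagonal selection and the theorems of Helly and Prokhorov, we can pass to a subsequence along which $\hat r_n\to r^*$ and $\hat g_n\to g^*$ pointwise and $\hat\nu_n\to\nu^*$ weakly. The limit $\theta^*$ is a model. By \eqref{continuity}, \eqref{fit}, and continuity of characteristic functions, it is pairwise equivalent to $\theta$. Theorem~\ref{thm-1} gives $g^*(z)=g(\sigma z)+c$ almost everywhere, and the third limit follows by dominated convergence.

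Suppose that $\sigma=1$. The functionals $V_\pm$ are lower semicontinuous under pointwise convergence, so \eqref{essential} gives
\[
\liminf V_\pm(\hat g_n)\ge V_\pm(g^*)\ge V_\pm(g).
\]
In view of the first part of \eqref{fit}, this forces $V_\pm(\hat g_n)\to V_\pm(g)$. When $\sigma=-1$, the same argument gives $V_\pm(\hat g_n)\to V_\mp(g)$. Since $V(g)>0$, the first two limits follow in either case. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm-3}}

We begin with part (a). Write $g=c_0+c_1\mathbf 1_B$ with $c_1>0$, and let $p=\Prob(Z_0\in B)$, which lies in $(0,1)$. Let $\tilde B$ have the same probability $p$ and be either a half-line $(z_1,\infty)$ or a bounded interval $(z_1,z_2]$ with $z_1\ne-z_2$. The function $\tilde g=c_0+c_1\mathbf 1_{\tilde B}$ has index $1$ in the first case and $1/2$ in the second.

Put $A=M_{\mathbf 1_B,\mathbf 1_B}$ and $\tilde A=M_{\mathbf 1_{\tilde B},\mathbf 1_{\tilde B}}$. We have $A(0)=\tilde A(0)=p^2$. The first Hermite coefficient of $\mathbf 1_{\tilde B}$ is $\varphi(z_1)$ or $\varphi(z_1)-\varphi(z_2)$, so $\tilde A'(0)>0$ and $\tilde A$ is invertible near $0$. For small $\eta$ we can therefore define
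\[
\tilde r(k)=\tilde A^{-1}\big(A(r(k))\big)\quad\text{for } k\ne0,\qquad \tilde r(0)=1,
\]
and $|\tilde r(k)|\le C|r(k)|$ for $k\ne0$, with $C$ depending only on $B$ and $\tilde B$. If also $\eta\le1/(2C)$, then $1+2\sum_{k\ge1}\tilde r(k)\cos ks\ge0$ for all $s$, and so $\tilde r$ is a correlation function. The joint distribution of two indicators is determined by their means and the mean of their product. Hence $(r,g,\nu)$ and $(\tilde r,\tilde g,\nu)$ are pairwise equivalent.

For part (b), let $r(k)=0$ for $k>k_0$, and recall that $|r(k)|<1$ for $k\ge1$. Consider the left-continuous step functions $g$ whose set of values is $\{0,1,2\}$ and for which $g(-\infty)=0$ and $g(+\infty)=2$. The bivariate distributions of the outputs are determined by the finite vector $T(g)$ of the probabilities
\[
\Prob\big(g(Z_0)=j\big)\quad\text{and}\quad\Prob\big(g(Z_0)=j,\ g(Z_k)=l\big),
\qquad j,l\in\{0,1,2\},\quad 1\le k\le k_0 .
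\]
Fix the pattern of successive values of $g$, and let $z_1<\dots<z_m$ be the jump points. Each indicator $\mathbf 1\{g=j\}$ is a fixed linear combination of $1$ and the functions $\mathbf 1_{(z_l,\infty)}$. So $T$ is a linear combination of univariate and non-degenerate bivariate normal cdf's, and it extends to a real-analytic function of $\mathbf z=(z_1,\dots,z_m)\in\R^m$. Among all patterns, of all lengths, and all increasing vectors $\mathbf z$, choose one for which the Jacobian of $T$ has the largest possible rank $d$. Denote the resulting function by $g$ and its jump vector by $\mathbf z^0$.

Fix $z_*>z_m^0$, and lengthen the pattern by lowering the value from $2$ to $1$ on $(z_*,z_*+\eta]$. The same formulas give a real-analytic map $T^*(\mathbf z,\eta)$ on $\R^{m+1}$ with $T^*(\mathbf z,0)=T(\mathbf z)$. By the choice of $d$, its Jacobian has rank at most $d$ when $\eta>0$ and $\mathbf z$ is near $\mathbf z^0$. The minors are analytic, so the rank is at most $d$ everywhere. At $(\mathbf z^0,0)$, the first $m$ columns already have rank $d$. Hence the rank equals $d$ near this point, and the kernel of the Jacobian at the point contains a vector whose last coordinate is $1$.

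By the constant rank theorem, the level set of $T^*$ through $(\mathbf z^0,0)$ is locally a manifold whose tangent space is that kernel. It therefore contains points with $\eta>0$ arbitrarily close to $(\mathbf z^0,0)$. Such a point describes a step function $\tilde g$ with $T(\tilde g)=T(g)$ and $V(\tilde g)=V(g)+2$. The two models are pairwise equivalent, and equation \eqref{net} gives
\[
\I(g)=\frac12+\frac1{V(g)}>\frac12+\frac1{V(g)+2}=\I(\tilde g)>\frac12 .
\]
Theorem~\ref{thm-3} is proved. \hfill$\square$

\section{A summary and closing notes}
\label{conclude}

The monotonicity of a filter can be assessed without a record of its inputs. Under Gaussian serial dependence that fades but does not end, pairs of noisy outputs determine any transfer function of bounded variation with at least three values, on the quantile scale of the input and up to a shift and a reversal. In particular, they determine its total variation, the magnitudes of its structural breaks, and the unordered pair $\{\I_F(h),1-\I_F(h)\}$. Bounded variation, which is needed to define the index, is also what drives the proof, because it makes almost all level sets finite unions of intervals.

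The Gaussian form of the dependence is used throughout, and we make no claim for other input processes. Theorem~\ref{thm-2} gives no rate of convergence. No uniform rate is possible under its assumptions, since altering $g$ on an interval of probability $o(1/n)$ can change the index while leaving the first $n$ outputs unchanged with probability tending to one. We have not studied the numerical minimization of \eqref{criterion}. Finally, Theorem~\ref{thm-3} concerns pairs of outputs. Whether longer blocks identify two-valued filters, or filters driven by non-trivial finite moving averages, is left open.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{2pt}}

\item Ambrosio, L., Fusco, N. and Pallara, D. (2000). {\it Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, Oxford.

\item An, Q., Kevrekidis, Y., Lu, F. and Maggioni, M. (2022). Unsupervised learning of observation functions in state-space models by nonparametric moment methods. arXiv:2207.05242.

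\item Ax, J. (1971). On Schanuel's conjectures. {\it Annals of Mathematics}, 93, 252--268.

\item Cambanis, S. and Masry, E. (1978). On the reconstruction of the covariance of stationary Gaussian processes observed through zero-memory nonlinearities. {\it IEEE Transactions on Information Theory}, 24, 485--494.

\item Chen, L., Davydov, Y., Gribkova, N. and Zitikis, R. (2018). Estimating the index of increase via balancing deterministic and random data. {\it Mathematical Methods of Statistics}, 27, 83--102.

\item Davydov, Y. and Zitikis, R. (2017). Quantifying non-monotonicity of functions and the lack of positivity in signed measures. {\it Modern Stochastics: Theory and Applications}, 4, 219--231.

\item Donoho, D.L. (1988). One-sided inference about functionals of a density. {\it Annals of Statistics}, 16, 1390--1420.

\item Dumont, T. and Le Corff, S. (2017). Nonparametric regression on hidden $\Phi$-mixing variables: identifiability and consistency of a pseudo-likelihood based estimation procedure. {\it Bernoulli}, 23, 990--1021.

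\item Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2020). Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. {\it Journal of Machine Learning Research}, 21. arXiv:1902.01070.

\item Gassiat, E., Le Corff, S. and Leh\'ericy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. {\it Annals of Statistics}, 50, 303--323.

\item Gribkova, N. and Zitikis, R. (2018). Assessing transfer functions in control systems. arXiv:1805.10633.

\item H\"alv\"a, H., Le Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, E. and Hyv\"arinen, A. (2021). Disentangling identifiable features from noisy data with structured nonlinear ICA. {\it Advances in Neural Information Processing Systems}, 34. arXiv:2106.09620.

\item Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes. {\it Theory of Probability and Its Applications}, 5, 204--208.

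\item Matzinger, H. and Lember, J. (2006). Reconstruction of periodic sceneries seen along a random walk. {\it Stochastic Processes and their Applications}, 116, 1584--1599.

\item Plackett, R.L. (1954). A reduction formula for normal multivariate integrals. {\it Biometrika}, 41, 351--360.

\item Vanbeylen, L., Pintelon, R. and Schoukens, J. (2009). Blind maximum-likelihood identification of Wiener systems. {\it IEEE Transactions on Signal Processing}, 57, 3017--3029.

\item Wills, A., Sch\"on, T.B., Ljung, L. and Ninness, B. (2011). Blind identification of Wiener models. {\it Proceedings of the 18th IFAC World Congress}, Milan.

\end{list}

\end{document}
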